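\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ball}{\mathbb{B}_R}
\newcommand{\ps}{p_{\sigma^2}}
\newcommand{\qs}{q_{\sigma^2}}
\newcommand{\gs}{g_{\sigma^2}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
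\DeclareMathOperator{\Ent}{Ent}

\title{One Denoising Auto-Encoder Suffices:\\ Langevin Sampling of Arbitrary Distributions without Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a single Gaussian Denoising Auto-Encoder (DAE), followed by Langevin sampling with a constant step size, generates any distribution of bounded support with polynomial guarantees. The only change to the classical method is to multiply a small fraction of the training points by a random number in $[0,1]$. The smoothed law then satisfies Poincar\'e and log-Sobolev inequalities with polynomial constants, whatever the data. We prove finite-sample bounds in total variation and Wasserstein distance from $L^2$ accuracy alone, and we show that the required DAE can be represented, with polynomial overhead, whenever the denoisers of a diffusion model can. We also determine the best possible corruption. For data in a ball of radius $R$ in $\R^d$ and distortion $\delta$, the optimal worst-case Poincar\'e constant has order $R^4/\delta^2$. Among additive noises it has order $d^2R^4/(\delta^2\log^2(2d))$, while for Gaussian noise it is exponential in $dR^2/\delta^2$.
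\end{abstract}

\section{Introduction}

The simplest score-based generative model has two parts. One trains a Denoising Auto-Encoder (DAE), which estimates the score of the data distribution convolved with a Gaussian \cite{Vincent}, and one uses this estimate as the drift of a Langevin chain. Block, Mroueh and Rakhlin \cite{BMR} gave finite-sample bounds for this method when the score is Lipschitz and dissipative. Their bounds involve a log-Sobolev constant that is exponential in the dimension $d$, and the score error enters with an exponent of order $1/d$. They suggested that the training noise should itself improve the log-Sobolev constant, and left the control of this constant open.

Later work obtained polynomial guarantees for arbitrary data by changing the method. Following \cite{SE}, diffusion models learn scores at many noise levels and visit them on a schedule \cite{CCLLSZ,LLT23,BDDD}. For a single score, the known polynomial guarantees assume an isoperimetric inequality \cite{LLT22} or a mixture of a few well-behaved components \cite{KV}, and there are several negative results. Score matching is statistically inefficient when isoperimetry fails \cite{KHR}. Langevin dynamics with an $L^2$-accurate score can fail in high dimension even on simple targets \cite{CCSW}. Any polynomial-query sampler that uses approximate scores of Gaussian smoothings of the data needs about $\sqrt d$ distinct noise levels \cite{XP}.

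We show that the original method works for every distribution once the training points are corrupted in the right way. Let $X\sim p$ lie in a ball of radius $R$. With a small probability $\beta$ we \emph{dim} $X$, replacing it by $SX$ for a random $S\in[0,1]$. We train one ordinary DAE, with Gaussian noise of variance $\sigma^2$, on the resulting points. We then run the ordinary Langevin chain from $N(0,\sigma^2I)$. Neither the DAE nor the chain is told $S$, and there is no schedule. Our contributions are the following.
\begin{itemize}
\item For every $p$, the smoothed training law has Poincar\'e constant at most $3R^2/\beta$ and log-Sobolev constant at most $10R^4/(\beta\sigma^2)$ (Propositions \ref{prop:poincare} and \ref{prop:lsi}).
\item A score error $\eps$ in $L^2$ leads, after polynomially many steps, to Wasserstein error $\sigma\sqrt d+\widetilde O(R(\eps R)^{1/3})$ (Theorem \ref{thm:main}). No smoothness, dissipativity or isoperimetry is assumed of the data or of the estimator. For guarantees of this form, no choice of training law improves the exponent $1/3$ (Theorem \ref{thm:accuracy}).
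\item The difficulty has not been moved into the function class. Any class of noise-conditional denoisers can be converted into a class of single DAEs of no larger cardinality, with polynomial losses in evaluation cost and accuracy (Theorem \ref{thm:represent}). Thus one DAE and Langevin sampling learn the same distributions as diffusion models, up to factors polynomial in $d$, $R/\sigma$ and the inverse accuracy (Corollary \ref{cor:end}).
\item We find the optimal trade-off between distortion and the Poincar\'e constant, up to universal constants, both over all corruptions and over additive noises (Theorem \ref{thm:optimal}). Dimming is optimal, and the best additive noise is worse by a factor of order $d^2/\log^2(2d)$.
\end{itemize}

The closest earlier result is due to Qin and Risteski \cite{QR}, building on simulated tempering \cite{GLR}. They add a temperature coordinate to the Langevin diffusion. For finite Gaussian mixtures with a common covariance, they bound its Poincar\'e constant by a polynomial in the dimension and the scale parameters, independently of the number of components, and they deduce asymptotic efficiency bounds for an annealed score matching loss. We need no additional coordinate, our constant is optimal, and our guarantees are non-asymptotic and concern the discrete chain with a learned drift. Training one unconditioned network on several levels of corruption has been explored empirically \cite{LCS,WD}. Blind denoisers are analyzed in \cite{KPCS} for data of low intrinsic dimension, where the noise level can be inferred from the input. Dilations of the target serve as an annealing path in \cite{CK}. To our knowledge, Theorem \ref{thm:main} is the first polynomial guarantee for unannealed Langevin sampling with one $L^2$-accurate score and arbitrary bounded data.

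\section{Notation and Preliminaries}

We write $\Ball$ for the closed centered ball of radius $R$ in $\R^d$, $\Pi$ for the projection onto it, and $\Pi_\#\mu$ for the image of a measure $\mu$. The density of $N(0,\sigma^2I)$ is $\gs$, and $\mu_{\sigma^2}=\mu*\gs$. We identify measures with their densities and write $\mu(f)=\int f\,d\mu$. The letter $Z$ denotes an independent standard Gaussian vector, and $c,C$ denote positive universal constants. We make one assumption.

\begin{assumption}
The population distribution $p$ is supported in $\Ball$. The parameters satisfy $0<\sigma\le R$ and $0<\beta\le\frac12$.
\end{assumption}

If $p$ only has a finite second moment, projecting the data with $R^2=\E\|X\|^2/\beta$ changes it by at most $\beta$ in total variation.

\begin{definition}\label{def:dim}
Let $S$ equal $1$ with probability $1-\beta$, equal $0$ with probability $\beta/2$, and be uniform on $[0,1]$ with probability $\beta/2$. For $X\sim p$ independent of $S$, the dimmed distribution $q$ is the law of $\widetilde X=SX$. We set $Y=\widetilde X+\sigma Z$, which has density $\qs$.
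\end{definition}

It is immediate that
\begin{equation}\label{eq:basic}
\TV(\qs,\ps)\le\beta,\qquad \gs\le\frac2\beta\,\qs .
\end{equation}

\begin{definition}
A DAE is a measurable map $r:\R^d\to\Ball$. Its loss is $L(r)=\E\|r(Y)-\widetilde X\|^2$, its score estimate is $f_r(y)=(r(y)-y)/\sigma^2$, and its score error $\eps(r)$ is given by
\[
\eps(r)^2=\E\|f_r(Y)-\nabla\log\qs(Y)\|^2 .
\]
The Langevin chain with step size $\eta$ is
\begin{equation}\label{eq:chain}
W_{k+1}=W_k+\eta f_r(W_k)+\sqrt{2\eta}\,\xi_k,\qquad W_0\sim\mu_0,
\end{equation}
with independent standard Gaussian vectors $\xi_k$. The law of $W_k$ is $\mu_k$.
\end{definition}

\begin{definition}
Let $\cE_\mu(f)=\mu(\|\nabla f\|^2)$ and $\Ent_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$. The constants $c_P(\mu)$ and $c_{LS}(\mu)$ are the smallest for which
\[
\Var_\mu(f)\le c_P(\mu)\,\cE_\mu(f),\qquad \Ent_\mu(f^2)\le 2c_{LS}(\mu)\,\cE_\mu(f)
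\]
hold for all bounded $C^1$ functions with bounded gradient.
\end{definition}

The squared Hellinger distance is $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It satisfies $\TV^2\le H^2\le\KL\le\chi^2$. As in \cite{BMR}, the Rademacher complexity of a class $\cF$ of $\R^d$-valued maps is
\[
\mathfrak R_n(\cF)=\sum_{j=1}^d\ \sup_{y_1,\dots,y_n}\E\sup_{r\in\cF}\frac1n\sum_{i=1}^n\zeta_i\,r_j(y_i),
\]
where the $\zeta_i$ are independent uniform signs.

\section{Estimating the Score}

The loss $L$ is minimized by $r^*(y)=\E[\widetilde X\mid Y=y]$. Differentiating the Gaussian density gives the usual identities
\begin{equation}\label{eq:tweedie}
\nabla\log\qs=f_{r^*},\qquad \nabla^2\log\qs(y)=\frac{\Cov(Z\mid Y=y)-I}{\sigma^2},\qquad L(r)-L(r^*)=\sigma^4\eps(r)^2 .
\end{equation}
In particular the score of $\qs$ is Lipschitz, because $\Cov(Z\mid Y)=\Cov(\widetilde X\mid Y)/\sigma^2$ is bounded.

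From $n$ independent samples of $p$ we form independent copies $(\widetilde X_i,Y_i)$ of $(\widetilde X,Y)$. Let $\widehat r$ minimize $\widehat L(r)=\frac1n\sum_i\|r(Y_i)-\widetilde X_i\|^2$ over a class $\cF$ of DAEs. This is a bounded regression problem, and standard arguments, given in Appendix \ref{app:score}, yield the following.

\begin{proposition}\label{prop:erm}
Let $\eps_\cF=\inf_{r\in\cF}\eps(r)$. Then
\[
\E\,\eps(\widehat r)^2\le\eps_\cF^2+\frac{8R\,\mathfrak R_n(\cF)}{\sigma^4},
\qquad\text{and for finite }\cF,\qquad
\E\,\eps(\widehat r)^2\le2\eps_\cF^2+\frac{64R^2\log|\cF|}{\sigma^4n}.
\]
\end{proposition}

The real question is whether $\eps_\cF$ can be small for a class of reasonable size. The map $r^*$ must weigh the possible values of $S$ against each other. These weights depend on normalized densities, so $r^*$ might be far more complicated than the denoisers
\[
D_t(y)=\E[X\mid X+\sqrt t\,Z=y]
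\]
used by a diffusion model. The next theorem rules this out. Call a family $\widehat D=(\widehat D_t)_{t\ge\sigma^2}$ of measurable maps into $\Ball$ \emph{$\alpha$-accurate} if $\E\|(\widehat D_t-D_t)(X+\sqrt tZ)\|^2\le\alpha^2$ for every $t\ge\sigma^2$.

\begin{theorem}\label{thm:represent}
For every $N\ge1$ there is an explicit construction, which does not depend on $p$, that turns a family $\widehat D$ and a Gaussian seed $b$ into a DAE $r_{\widehat D,b}$. One evaluation of this DAE uses $N^2$ evaluations of $\widehat D$, together with inner products and one softmax. If $\widehat D$ is $\alpha$-accurate, then
\[
\E_b\,\eps(r_{\widehat D,b})^2\le\frac{12R^2}{\sigma^5}\sqrt{\alpha^2+\frac{2R^2}N}.
\]
\end{theorem}

The construction and the proof are in Appendix \ref{app:score}. For each value of $S$, we evaluate a Girsanov density along one fixed Brownian bridge ending at $y$. This estimates the conditional density of $Y$ in $L^1(dy)$. The $L^1$ control is what we need, since it prevents a wrong value of $S$ from receiving much weight at points where its own denoisers are inaccurate. Pathwise density estimates of this kind are used to superpose diffusion models in \cite{Skreta}, and a related reduction from scores to densities appears in \cite{CKMM}.

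\section{The Langevin Process: Mixing and Approximation}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $p$ be any distribution on $\Ball$ and let $r$ be any DAE with $\eps(r)\le\eps$. Run the chain \eqref{eq:chain} from $\mu_0=N(0,\sigma^2I)$, or from any law $\mu_0\le\frac2\beta\qs$. For every $\eta>0$ and $k\ge2$, with $\tau=k\eta$,
\begin{equation}\label{eq:main}
\TV(\mu_k,\ps)\le2\beta+\frac{16}\beta\left(\tau\eps^2+\frac{4\tau\eta d^2}{\sigma^4}+2e^{-\beta\tau/(5R^2)}\right).
\end{equation}
Moreover, $\cW_2(\Pi_\#\mu_k,p)\le\sigma\sqrt d+2R\sqrt{\TV(\mu_k,\ps)}$.
\end{theorem}

To read the bound, set
\[
\tau_0=\frac{10R^2}\beta\log\frac1\beta,\qquad \bar\eps^2=\eps^2+\frac{4\eta d^2}{\sigma^4}.
\]
For $\tau\ge\tau_0$ it gives
\begin{equation}\label{eq:simple}
\TV(\mu_k,\ps)\le34\beta+16\tau\bar\eps^2/\beta .
\end{equation}
Suppose that $\eps R\le\frac13$, and take $\beta=(\eps R)^{2/3}$, $\eta=\eps^2\sigma^4/d^2$ and $k=\lceil\tau_0/\eta\rceil$. Then
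\begin{equation}\label{eq:rate}
\TV(\mu_k,\ps)\le C(\eps R)^{2/3}\log\frac1{\eps R},\qquad
\cW_2(\Pi_\#\mu_k,p)\le\sigma\sqrt d+CR(\eps R)^{1/3}\sqrt{\log\frac1{\eps R}} .
\end{equation}
Since \eqref{eq:main} is affine in $\eps^2$, it can be averaged over the training sample and combined with either bound of Proposition \ref{prop:erm}. Together with Theorem \ref{thm:represent}, this gives a guarantee under the type of approximation hypothesis used for diffusion models, for example in \cite{GPPX}.

\begin{corollary}\label{cor:end}
Let $\kappa=\beta^3\sigma^4/(R^4\log\frac1\beta)$, and let $\cH$ be a finite class of families $\widehat D$, one of which is $\sigma\kappa$-accurate. Take $N\ge R^2/(\sigma\kappa)^2$, draw one seed $b$ independently of the data, and train $\widehat r$ over $\cF=\{r_{\widehat D,b}:\widehat D\in\cH\}$. Run \eqref{eq:chain} from $N(0,\sigma^2I)$ with $\eta=\kappa R^2/d^2$. Then $\E\TV(\mu_k,\ps)\le C\beta$ for
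\[
n\ge\frac{R^4\log|\cH|}{\sigma^4\beta^3}\log\frac1\beta,\qquad
k=\lceil\tau_0/\eta\rceil\le\frac{Cd^2R^4}{\sigma^4\beta^4}\log^2\frac1\beta .
\]
\end{corollary}
\begin{proof}
By Theorem \ref{thm:represent} and Proposition \ref{prop:erm}, $\E\,\eps(\widehat r)^2+4\eta d^2/\sigma^4\le CR^2\kappa/\sigma^4$. We have $\tau\le2\tau_0$ and $\tau_0R^2\kappa/\sigma^4=10\beta^2$. Now take expectations in \eqref{eq:simple}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} is consistent with the lower bound of \cite{XP}, which concerns scores of $p*g_t$. Dimming by $s$ gives the same signal-to-noise ratio as noise of variance $\sigma^2/s^2$. One vector field therefore carries information about all these ratios, and the chain moves among them by itself.
\end{remark}

The restrictions on the start and on the running time reflect the counterexamples of \cite{CCSW}: an $L^2$-accurate drift can have traps in regions of tiny mass. Rare restarts remove both restrictions and keep the chain time-homogeneous.

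\begin{corollary}
Let $\eta\le\tau_0/2$ and $\theta=\beta\eta/\tau_0$. At each step, with probability $\theta$, replace the update \eqref{eq:chain} by a fresh draw from $N(0,\sigma^2I)$. The resulting chain has a unique stationary law $\mu_\infty$, and
\[
\TV(\mu_\infty,\ps)\le36\beta+16\tau_0\bar\eps^2/\beta^2 .
\]
From every initial point, its law after $k$ steps is within $e^{-\theta k}$ of $\mu_\infty$ in total variation.
\end{corollary}
\begin{proof}
Coupling the restarts of two copies proves uniqueness and the last claim. The stationary law is $\sum_{j\ge0}\theta(1-\theta)^j\mu_j$, with $\mu_0=\gs$. The indices $j<\tau_0/\eta$ have total weight at most $2\beta$. Apply \eqref{eq:simple} to the others and use $\sum_jj\theta(1-\theta)^j\le1/\theta$.
\end{proof}

We prove Theorem \ref{thm:main} in the next two subsections.

\subsection{Poincar\'e and Log-Sobolev Inequalities for Every Distribution}

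Dimming joins each data point to the origin by a segment whose mass is proportional to the mass of that point. The method of canonical paths \cite{DS} then applies, and the bound does not depend on how many segments there are.

\begin{proposition}\label{prop:poincare}
For every $p$ on $\Ball$, we have $c_P(\qs)\le2R^2/\beta+\sigma^2\le3R^2/\beta$.
\end{proposition}
\begin{proof}
For $x\in\Ball$ and $s\in[0,1]$, Cauchy--Schwarz gives $(f(sx)-f(0))^2\le R^2\int_0^1\|\nabla f(ux)\|^2du$. Let $U$ be uniform on $[0,1]$ and independent of $X$. The law of $UX$ is at most $\frac2\beta q$, so
\[
\Var_q(f)\le\E(f(SX)-f(0))^2\le R^2\,\E\|\nabla f(UX)\|^2\le\frac{2R^2}\beta\cE_q(f).
\]
It remains to recall that, for any law $\mu$,
\begin{equation}\label{eq:conv}
c_P(\mu_{\sigma^2})\le c_P(\mu)+\sigma^2 .
\end{equation}
Indeed, let $F(x)=\E f(x+\sigma Z)$. Then $\Var_{\mu_{\sigma^2}}(f)=\int\Var f(x+\sigma Z)\,\mu(dx)+\Var_\mu(F)$. The Gaussian Poincar\'e inequality bounds the first term by $\sigma^2\cE_{\mu_{\sigma^2}}(f)$, and Jensen's inequality gives $\cE_\mu(F)\le\cE_{\mu_{\sigma^2}}(f)$.
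\end{proof}

Without dimming, the known log-Sobolev bounds for $\ps$ are exponential in $R^2/\sigma^2$ \cite{BGMZ,CCN}. Inserting Proposition \ref{prop:poincare} into the entropy argument of \cite{CCN} makes the dependence polynomial. The proof is in Appendix \ref{app:lsi}.

\begin{proposition}\label{prop:lsi}
For every $p$ on $\Ball$, we have $c_{LS}(\qs)\le10R^4/(\beta\sigma^2)$.
\end{proposition}

Proposition \ref{prop:poincare} also shows that score matching on dimmed data recovers the log-density, including the relative weights of separated modes.

\begin{corollary}
If $V$ is $C^1$ and $\E\|\nabla V(Y)-\nabla\log\qs(Y)\|^2\le\eps^2$, then
\[
\Var_{\ps}(V-\log\ps)\le12R^2\eps^2/\beta+4\beta .
\]
\end{corollary}
\begin{proof}
By truncation, the Poincar\'e inequality extends to $C^1$ functions with square-integrable gradient. Since $\ps\le2\qs$, we get $\Var_{\ps}(V-\log\qs)\le6R^2\eps^2/\beta$. Write $\qs=(1-\beta)(1+u)\ps$, where $u\ge0$ and $\ps(u)\le2\beta$. As $\log^2(1+u)\le u$, we have $\Var_{\ps}(\log\qs-\log\ps)\le2\beta$. The variance of a sum of two terms is at most twice the sum of their variances.
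\end{proof}

\subsection{Running the Chain with an Estimated Score}

By \eqref{eq:basic}, the Gaussian initialization is part of the training law. An $L^2$ bound under $\qs$ therefore controls the error along the diffusion, and no estimate of transition densities is needed. Warm starts are used for the same purpose in \cite{LLT22}.

\begin{lemma}\label{lem:leg}
If $\mu_0\le M\qs$, then for every $k$,
\[
H^2(\mu_k,\qs)\le M\left(k\eta\,\bar\eps^2+2e^{-2\beta k\eta/(3R^2)}\right).
\]
\end{lemma}

The proof, by Girsanov's theorem, is in Appendix \ref{app:girsanov}. Applying the lemma once and taking a square root would lose a factor $\beta^{-1/2}$ and would not give the optimal exponent. We apply it twice, using the first half of the run only to produce a better start for the second.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Delta$ be the expression in parentheses in \eqref{eq:main}. We may assume that $16\Delta\le\beta$, as the bound is trivial otherwise. Write $k=k_1+k_2$ with $k_1,k_2\ge k/3$. For a run of either length, the bound of Lemma \ref{lem:leg} is at most $M\Delta$. In particular $H^2(\mu_{k_1},\qs)\le2\Delta/\beta$.

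On the set $A=\{\mu_{k_1}>4\qs\}$ we have $\mu_{k_1}\le4(\sqrt{\mu_{k_1}}-\sqrt{\qs})^2$. Hence $\mu_{k_1}(A)\le8\Delta/\beta\le\frac12$. The law $\mu'$ obtained by conditioning $\mu_{k_1}$ on $A^c$ thus satisfies
\[
\mu'\le8\qs,\qquad\TV(\mu',\mu_{k_1})\le8\Delta/\beta .
\]
Apply Lemma \ref{lem:leg} to $k_2$ steps started from $\mu'$. Since a Markov kernel contracts total variation,
\[
\TV(\mu_k,\qs)\le\frac{8\Delta}\beta+\sqrt{8\Delta}\le\beta+\frac{10\Delta}\beta .
\]
With \eqref{eq:basic}, this proves \eqref{eq:main}.

For the last claim, a maximal coupling gives $\cW_2(\Pi_\#\mu_k,\Pi_\#\ps)\le2R\sqrt{\TV(\mu_k,\ps)}$. Also $\|\Pi(X+\sigma Z)-X\|\le\sigma\|Z\|$, so $\cW_2(\Pi_\#\ps,p)\le\sigma\sqrt d$.
\end{proof}

\section{Corruption in Place of Annealing}

The error decomposition of \cite{BMR} balances the bias caused by smoothing against the mixing time of the smoothed law. We now optimize this balance over the corruption itself.

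\begin{definition}
A corruption is a Markov kernel $K$ from $\Ball$ to $\R^d$. It has distortion at most $\delta$ if $\int\|y-x\|^2K(x,dy)\le\delta^2$ for all $x\in\Ball$. It is additive if $K(x,\cdot)$ is the law of $x+\xi$ for a random vector $\xi$ whose law does not depend on $x$. We set $c_P(K)=\sup_pc_P(pK)$ and $c_{LS}(K)=\sup_pc_{LS}(pK)$, where $p$ ranges over all laws on $\Ball$.
\end{definition}

\begin{theorem}\label{thm:optimal}
Let $d\ge1$ and $0<\delta\le R/16$. The infima below are over corruptions of distortion at most $\delta$.
\begin{enumerate}
\item[(i)] $\displaystyle c\,\frac{R^4}{\delta^2}\le\inf_Kc_P(K)\le C\,\frac{R^4}{\delta^2}$.
\item[(ii)] $\displaystyle c\,\frac{d^2R^4}{\delta^2\log^2(2d)}\le\inf_{K\text{ additive}}c_P(K)\le C\,\frac{d^2R^4}{\delta^2\log^2(2d)}$.
\item[(iii)] $\displaystyle c\,\frac{dR^4}{\delta^2}\le\inf_Kc_{LS}(K)\le C\,\frac{dR^4}{\delta^2}\log\frac R\delta$.
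\item[(iv)] If $K$ adds $N(0,\frac{\delta^2}dI)$ noise, then $c_P(K)\ge cR^2e^{dR^2/(8\delta^2)}$.
\end{enumerate}
Each upper bound is attained by a corruption whose last step adds $N(0,\frac{\delta^2}{2d}I)$ noise, so the corresponding score can be learned by an ordinary Gaussian DAE.
\end{theorem}

The proof is in Appendix \ref{app:optimal}. The gap between (i) and (ii) has a geometric explanation. Dimming moves a point directly towards a common meeting place at distance at most $R$. Additive noise cannot aim. It must travel a distance of order $R\sqrt{d/\log d}$ before two modes separated in an unknown direction overlap enough. In both cases, paths of length $\ell$ can carry mass $\delta^2/\ell^2$, which gives a relaxation time of order $\ell^4/\delta^2$.

\begin{remark}\label{rem:background}
It was proposed in \cite{Zhang} to connect the modes by mixing the data with a broad background law $\nu$. If $\nu$ is fixed in advance, this cannot give a polynomial constant. When $\sigma\sqrt d\le R/16$, for every $\nu$ there is a two-point law $p$ with $c_P((1-\beta)\ps+\beta\nu)\ge cR^2e^{d/2}$. See Appendix \ref{app:optimal}.
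\end{remark}

Finally, the dependence on the score error in \eqref{eq:rate} is optimal up to the logarithm, even if the training law $\rho$ is chosen with full knowledge of $p$.

\begin{theorem}\label{thm:accuracy}
Let $0<\eps R\le1$, and let $p$ be uniform on two points $\pm x$ with $\|x\|=R/2$. For every positive density $\rho$ with Lipschitz score, there is a positive density $\rho'\le2\rho$ with Lipschitz score such that
\[
\rho\left(\|\nabla\log\rho'-\nabla\log\rho\|^2\right)\le\eps^2,\qquad
\cW_2(\Pi_\#\rho',p)\ge\frac R{64}(\eps R)^{1/3}.
\]
\end{theorem}

The Langevin diffusion with the $\eps$-accurate drift $\nabla\log\rho'$, started from $\rho'$, has law $\rho'$ at all times. So no guarantee that holds for all warm starts, as Theorem \ref{thm:main} does, can have a better exponent. The theorem does not cover other samplers, or guarantees tied to one particular start. It is also proved in Appendix \ref{app:optimal}.

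\section{Conclusion and Further Directions}

In generative modeling the learner chooses the law whose score is estimated. We have shown that an isoperimetric inequality can be built into this choice, and we have determined its cost. One DAE and a Langevin chain then suffice for arbitrary bounded data. Our constants are uniform in $p$ and \eqref{eq:main} is affine in $\eps^2$, so the same bound holds for conditional generation after averaging over the conditioning variable.

We do not claim that this method is faster than a diffusion model. Its cost is polynomial in $R/\sigma$, while diffusion samplers depend on this ratio polylogarithmically \cite{BDDD}. It would be interesting to close this gap with a step size that depends on the current state. We have also not optimized the factor $d^2$ in the number of steps or the overhead in Theorem \ref{thm:represent}, and a logarithmic gap remains in Theorem \ref{thm:optimal}(iii).

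\appendix

\section{Learning and Representing the DAE}\label{app:score}

\begin{proof}[Proof of Proposition \ref{prop:erm}]
Fix $r_0\in\cF$. Since $\widehat L(\widehat r)\le\widehat L(r_0)$, we have $\E L(\widehat r)-L(r_0)\le\E\sup_r(L(r)-\widehat L(r))$. The loss is a sum over coordinates of functions $t\mapsto(t-\widetilde X_j)^2$, each of which is $4R$-Lipschitz on $[-R,R]$. Symmetrization and contraction bound the expected supremum by $8R\,\mathfrak R_n(\cF)$. The first claim follows from \eqref{eq:tweedie}.

For the second, let $\ell_r=\|r(Y)-\widetilde X\|^2-\|r^*(Y)-\widetilde X\|^2$, with mean $e_r=\sigma^4\eps(r)^2$ and empirical mean $\widehat\ell_r$. Then $|\ell_r|\le4R^2$ and $\E\ell_r^2\le16R^2e_r$. Take $\lambda=1/(32R^2)$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives $\E e^{-\lambda\ell_r}\le e^{-\lambda e_r/2}$. By independence and Jensen's inequality,
\[
\E\max_{r\in\cF}\left(e_r/2-\widehat\ell_r\right)\le\frac{\log|\cF|}{\lambda n}.
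\]
Finally, $\E\widehat\ell_{\widehat r}\le\E\widehat\ell_{r_0}=e_{r_0}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:represent}]
\emph{The construction.} Let $B$ be a standard Brownian motion in $\R^d$. The seed is the discrete bridge $b_i=\sigma(B_{i/N}-\frac iNB_1)$, $0\le i\le N$. For $s\in\{0,\frac1N,\dots,1\}$, let $a_s=\PP(\lfloor NS\rfloor/N=s)$ and define
\[
\widehat m_{s,i}(v)=s\,\widehat D_{\sigma^2N/(s^2i)}\left(\frac{Nv}{is}\right)\quad\text{if }s>0\text{ and }1\le i\le N,
\qquad\widehat m_{s,i}=0\quad\text{if }s=0\text{ or }i=0 .
\]
Given $y$, put $v_i=\frac iNy+b_i$ and
\[
\Lambda_s(y)=\frac1{\sigma^2}\sum_{i=0}^{N-1}\left(\langle\widehat m_{s,i}(v_i),v_{i+1}-v_i\rangle-\frac{\|\widehat m_{s,i}(v_i)\|^2}{2N}\right),
\qquad
r(y)=\frac{\sum_sa_se^{\Lambda_s(y)}\,\widehat m_{s,N}(y)}{\sum_sa_se^{\Lambda_s(y)}} .
\]
We set $r_{\widehat D,b}=r$. This map takes values in $\Ball$ and uses $N^2$ evaluations of $\widehat D$. In the rest of the proof, $\omega=\sigma^{-1}\sqrt{\alpha^2+2R^2/N}$.

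\emph{One value of $s$.} Let $\rho_s$ be the density of $sX+\sigma Z$ and let $\widehat\rho_s=\gs e^{\Lambda_s}$. We claim that
\begin{equation}\label{eq:L1}
\E_b\|\widehat\rho_s-\rho_s\|_{L^1}\le\omega .
\end{equation}
For $s=0$ the two functions coincide. For $s>0$, let $P$ be the law of the process $V_u=usX+\sigma B_u$, $0\le u\le1$, and let $Q_0$ be the law of $\sigma B$. By the Cameron--Martin formula, $dP/dQ_0=(\rho_s/\gs)(V_1)$. The same formula shows that
\[
M_u:=\E[sX\mid V_{u'},\,u'\le u]=s\,D_{\sigma^2/(s^2u)}\left(\frac{V_u}{us}\right)\qquad(u>0).
\]
This is a martingale bounded by $R$. By the innovation theorem \cite[Chapter 7]{LS}, $\sigma^{-1}(V_u-\int_0^uM_{u'}du')$ is a Brownian motion under $P$.

Let $Q$ be the law of the process started at $0$ with diffusion coefficient $\sigma$ and drift $\widehat m_{s,i}(V_{i/N})$ on $[\frac iN,\frac{i+1}N)$. Then $dQ/dQ_0=e^{\Lambda_s(V_1)}$, where $\Lambda_s$ is computed with the bridge $b_i=V_{i/N}-\frac iNV_1$. Both drifts are bounded. Girsanov's theorem and the orthogonality of martingale increments give
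\[
2\sigma^2\KL(P\|Q)=\sum_{i=0}^{N-1}\int_{i/N}^{(i+1)/N}\E\|M_u-M_{i/N}\|^2du+\frac1N\sum_{i=0}^{N-1}\E\|M_{i/N}-\widehat m_{s,i}(V_{i/N})\|^2 .
\]
The first sum is at most $\frac1N\sum_i(\E\|M_{(i+1)/N}\|^2-\E\|M_{i/N}\|^2)\le R^2/N$. In the second, the term $i=0$ is at most $R^2$ and the others are at most $\alpha^2$. Pinsker's inequality now gives
\[
\E_{Q_0}\left|e^{\Lambda_s(V_1)}-(\rho_s/\gs)(V_1)\right|\le\sqrt{2\KL(P\|Q)}\le\omega .
\]
Under $Q_0$ the endpoint has density $\gs$ and is independent of the bridge, so this is \eqref{eq:L1}.

Let $A_s(y)=\E[sX\,\gs(y-sX)]=\rho_s(y)\,\E[sX\mid sX+\sigma Z=y]$. By \eqref{eq:L1} and the accuracy of $\widehat m_{s,N}$,
\begin{equation}\label{eq:L1num}
\E_b\|\widehat\rho_s\widehat m_{s,N}-A_s\|_{L^1}\le R\omega+\alpha\le2R\omega .
\end{equation}

\emph{Averaging over $s$.} We have $\|\gs(\cdot-x)-\gs(\cdot-x')\|_{L^1}\le\|x-x'\|/\sigma$, and rounding $S$ moves $SX$ by at most $R/N$. Therefore
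\[
\Big\|\qs-\sum_sa_s\rho_s\Big\|_{L^1}\le\frac R{N\sigma}\le\omega,\qquad
\Big\|\qs r^*-\sum_sa_sA_s\Big\|_{L^1}\le\frac RN+\frac{R^2}{N\sigma}\le2R\omega .
\]
Put $\widehat q=\sum_sa_s\widehat\rho_s$, so that $\widehat q\,r=\sum_sa_s\widehat\rho_s\widehat m_{s,N}$. Combining the last display with \eqref{eq:L1} and \eqref{eq:L1num},
\[
\E_b\int\qs\|r-r^*\|\le R\,\E_b\|\qs-\widehat q\|_{L^1}+\E_b\|\widehat q\,r-\qs r^*\|_{L^1}\le2R\omega+4R\omega .
\]
Since $\|r-r^*\|\le2R$, we conclude that $\sigma^4\E_b\,\eps(r)^2\le12R^2\omega$.
\end{proof}

\section{The Log-Sobolev Constant}\label{app:lsi}

Write $\gamma_x=\gs(\cdot-x)$. The following lemma is the argument of \cite{CCN}, stated in the form that we need.

\begin{lemma}\label{lem:ccn}
Let $\mu$ be a law on $\Ball$, let $\rho=\mu_{\sigma^2}$, and let $A=\sup_{x\in\Ball}\log\int\gamma_x^2/\rho$. Then
\[
c_{LS}(\rho)\le2\sigma^2+(1+A/2)\,c_P(\rho).
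\]
\end{lemma}
\begin{proof}
Let $f\not\equiv0$, $F(x)=\gamma_x(f^2)$ and $\nu_x=f^2\gamma_x/F(x)$. By Jensen's inequality and the variational formula for relative entropy,
\[
\log\frac{F(x)}{\rho(f^2)}=-\log\nu_x\Big(\frac\rho{\gamma_x}\Big)\le\nu_x\Big(\log\frac{\gamma_x}\rho\Big)\le\KL(\nu_x\|\gamma_x)+A .
\]
Since $F(x)\KL(\nu_x\|\gamma_x)=\Ent_{\gamma_x}(f^2)$, multiplying by $F(x)$ and integrating bounds $\Ent_\mu(F)$. With the Gaussian log-Sobolev inequality, we get
\[
\Ent_\rho(f^2)=\int\Ent_{\gamma_x}(f^2)\,\mu(dx)+\Ent_\mu(F)\le4\sigma^2\cE_\rho(f)+A\,\rho(f^2).
\]
Apply this to $f-\rho(f)$ and use Rothaus' lemma \cite[Lemma 5.1.4]{BGL}, which states that $\Ent_\rho(f^2)\le\Ent_\rho((f-\rho(f))^2)+2\Var_\rho(f)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lsi}]
We have $\int\gamma_x^2/\gamma_{x'}=e^{\|x-x'\|^2/\sigma^2}$, so the convexity of $t\mapsto1/t$ gives $A\le4R^2/\sigma^2$. Lemma \ref{lem:ccn} and Proposition \ref{prop:poincare} yield $c_{LS}(\qs)\le2\sigma^2+9R^4/(\beta\sigma^2)\le10R^4/(\beta\sigma^2)$.
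\end{proof}

\section{Bounding the Distance between the Chain and the Diffusion}\label{app:girsanov}

\begin{proof}[Proof of Lemma \ref{lem:leg}]
Let $f^*=\nabla\log\qs$ and $\tau=k\eta$. Let $P$ be the law on $[0,\tau]$ of the diffusion
\[
dW(t)=f^*(W(t))\,dt+\sqrt2\,dB_t,\qquad W(0)\sim\mu_0,
\]
and let $\nu_\tau$ be the law of $W(\tau)$. Let $P_*$ be the law of the same diffusion started from $\qs$, so that $P\le MP_*$. A Poincar\'e inequality gives exponential decay of the $\chi^2$-divergence \cite[Chapter 4]{BGL}. As $\chi^2(\mu_0\|\qs)\le M$, Proposition \ref{prop:poincare} yields
\begin{equation}\label{eq:decay}
H^2(\nu_\tau,\qs)\le\chi^2(\nu_\tau\|\qs)\le Me^{-2\beta\tau/(3R^2)} .
\end{equation}

Let $\widehat P$ be the law of the process with the same start and diffusion coefficient, and with drift $f_r(W(j\eta))$ on $[j\eta,(j+1)\eta)$. Its law at time $\tau$ is $\mu_k$. Both drifts have at most linear growth, so both laws are equivalent to the law of the driftless process. Girsanov's theorem \cite[Chapter 7]{LS} gives
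\begin{equation}\label{eq:girsanov}
\KL(P\|\widehat P)=\frac14\sum_{j=0}^{k-1}\int_0^\eta\E_P\|f^*(W(j\eta+t))-f_r(W(j\eta))\|^2dt .
\end{equation}
The stochastic integral in the log-likelihood ratio has mean zero because the right side is finite, as we now show.

Let $(T_t)$ be the semigroup of the diffusion, which is self-adjoint on $L^2(\qs)$. For a Lipschitz function $h$, the spectral theorem and $1-e^{-x}\le x$ give
\[
\E_{P_*}\big(h(W(t))-h(W(0))\big)^2=2\,\qs\big(h\,(h-T_th)\big)\le2t\,\cE_{\qs}(h).
\]
The matrix $\Sigma=\Cov(Z\mid Y)$ is positive semidefinite, so $\|\Sigma-I\|_F^2\le(\operatorname{tr}\Sigma)^2+d\le\E[\|Z\|^4\mid Y]+d$. By \eqref{eq:tweedie}, $\E\|\nabla f^*(Y)\|_F^2\le(d^2+3d)/\sigma^4\le4d^2/\sigma^4$. Summing over the coordinates of $f^*$,
\[
\E_{P_*}\|f^*(W(t))-f^*(W(0))\|^2\le8td^2/\sigma^4 .
\]
By $P\le MP_*$ and stationarity, the integrand in \eqref{eq:girsanov} is at most $M(2\eps^2+16td^2/\sigma^4)$. Hence
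\[
H^2(\nu_\tau,\mu_k)\le\KL(P\|\widehat P)\le M\tau\bar\eps^2/2 .
\]
Combine this with \eqref{eq:decay} and $H^2(\mu_k,\qs)\le2H^2(\mu_k,\nu_\tau)+2H^2(\nu_\tau,\qs)$.
\end{proof}

\section{Optimal Corruptions and Lower Bounds}\label{app:optimal}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:optimal}]
Throughout, $\sigma^2=\delta^2/(2d)$, so the final Gaussian noise contributes $\delta^2/2$ to the squared distortion.

(i) Use dimming with $\beta=\delta^2/(2R^2)$ and apply Proposition \ref{prop:poincare}.

(iii) Let $\beta=\delta^2/(10R^2)$. With probability $\beta$, replace $x$ by a uniform point of $\Ball$. Then dim and add Gaussian noise. The squared distortion is at most $5\beta R^2+\delta^2/2=\delta^2$. The output density $\rho$ satisfies $c_P(\rho)\le3R^2/\beta$ by Proposition \ref{prop:poincare}.

Before the Gaussian noise is added, the law dominates $\beta/2$ times the uniform law on $\Ball$. Let $a=\sigma\sqrt d$. For $x\in\Ball$ put $x'=(1-a/R)x$, so that the ball of radius $a$ about $x'$ lies in $\Ball$. Averaging $\gamma_z$ over $z$ in this ball and using Jensen's inequality,
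\[
\rho\ge\frac\beta2\Big(\frac aR\Big)^de^{-a^2/(2\sigma^2)}\gamma_{x'} .
\]
Since $\|x-x'\|\le a$, the constant of Lemma \ref{lem:ccn} satisfies $A\le\log\frac2\beta+d\log\frac Ra+\frac{3d}2\le Cd\log\frac R\delta$. The lemma gives the claim.

(ii) Let $t=R^2/\log(2d)$ and $\ell=4\sqrt{td}\ge R$. Let $G$ have the law $N(0,tI)$ conditioned on $\|G\|\le\ell$. The discarded event has probability at most $e^{-9d/2}$. A Gaussian conditioned on a convex set is strongly log-concave, so the law of $G$ has Poincar\'e constant at most $t$ \cite{BGL}.

We first bound the Poincar\'e constant of $X+G$ by an overlap argument in the style of \cite{MR}. Let $k_x$ be the density of $x+G$. Any two densities satisfy $\int\min(\mu,\nu)\ge\frac12(\int\sqrt{\mu\nu})^2$. Applying this to the unconditioned Gaussians, for $x,x'\in\Ball$,
\[
\int\min(k_x,k_{x'})\ge\frac12e^{-R^2/t}-2e^{-9d/2}=\frac1{4d}-2e^{-9d/2}\ge\frac1{8d}.
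\]
Let $m(x)$ and $v(x)$ be the mean and variance of $f$ under $k_x$. Integrating the inequality $(m(x)-m(x'))^2\le2(f-m(x))^2+2(f-m(x'))^2$ against $\min(k_x,k_{x'})$ gives
\[
(m(x)-m(x'))^2\le16d\,(v(x)+v(x')).
\]
Hence $\Var m(X)\le16d\,\E v(X)$, and
\[
\Var f(X+G)\le17d\,\E v(X)\le2\ell^2\,\E\|\nabla f(X+G)\|^2 .
\]

Now let $S$ be as in Definition \ref{def:dim}, with $\beta=\delta^2/(2\ell^2)$, and let $\mu$ be the law of $X+(1-S)G$. With $U$ uniform on $[0,1]$, integration along the segment from $X$ to $X+G$ gives
\[
\E\big(f(X+(1-S)G)-f(X+G)\big)^2\le\ell^2\,\E\|\nabla f(X+UG)\|^2 .
\]
Therefore
\[
\Var_\mu(f)\le4\ell^2\,\E\|\nabla f(X+G)\|^2+2\ell^2\,\E\|\nabla f(X+UG)\|^2\le\frac{8\ell^2}\beta\cE_\mu(f).
\]
The noise $(1-S)G+\sigma Z$ has second moment at most $\beta\ell^2+\delta^2/2=\delta^2$. By \eqref{eq:conv}, it achieves $c_P(K)\le16\ell^4/\delta^2+\sigma^2$, which has the stated order.
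\end{proof}

For the lower bounds, fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,R/8]$, vanishes on $[R/4,\infty)$ and satisfies $|\psi'|\le16/R$. Write $\psi_x(y)=\psi(\|y-x\|)$.

\begin{lemma}\label{lem:two}
Let $p$ be uniform on $\pm x$ with $\|x\|=R/2$, and let $f=\psi_x-\psi_{-x}$. For a law $\mu$, put $w(\mu)=64\,\cW_2^2(\Pi_\#\mu,p)/R^2$. Then
\[
|\mu(f)|\le2w(\mu),\qquad\cE_\mu(f)\le256\,w(\mu)/R^2,
\]
and $\Var_\mu(f)\ge\frac12$ whenever $w(\mu)\le\frac14$.
\end{lemma}
\begin{proof}
Couple $Y'\sim\mu$ and $X\sim p$ so that $(\Pi Y',X)$ is an optimal coupling. Outside an event of probability at most $w(\mu)$, we have $\|\Pi Y'-X\|\le R/8$. In that case $\Pi Y'$ is interior to $\Ball$, so $Y'=\Pi Y'$, $f(Y')=f(X)=\pm1$ and $\nabla f(Y')=0$. Since $p(f)=0$, $|f|\le1$ and $\|\nabla f\|\le16/R$, the first two bounds follow. Also $\Var_\mu(f)\ge1-w(\mu)-4w(\mu)^2$.
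\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:optimal}]
Let $u=64\delta^2/R^2\le\frac14$.

(i) With $p$ as in Lemma \ref{lem:two}, we have $w(pK)\le u$. Hence $c_P(pK)\ge R^2/(512u)$.

(iii) Let $x_1,\dots,x_J$ be a maximal $R/2$-separated subset of $\Ball$. Comparing volumes gives $J\ge2^d$. Let $p$ be uniform on these points and let $\mu=pK$. The sets $\{\psi_{x_i}>0\}$ are disjoint, so their masses $m_i$ under $\mu$ sum to at most $1$. Each $\nabla\psi_{x_i}$ vanishes within distance $R/8$ of every $x_j$. By Markov's inequality,
\[
\sum_i\cE_\mu(\psi_{x_i})\le256u/R^2,\qquad\mu(\psi_{x_i}^2)\ge(1-u)/J .
\]
Jensen's inequality gives $\Ent_\mu(\psi_{x_i}^2)\ge\mu(\psi_{x_i}^2)\log(1/m_i)$ and $\sum_i\log(1/m_i)\ge J\log J$. Summing the log-Sobolev inequality over $i$, we obtain $\frac34d\log2\le512\,u\,c_{LS}(\mu)/R^2$.

(ii) By (i), we may assume that $d$ exceeds a universal constant, so that $\ell^2:=dR^2/(32\log d)\ge R^2$ and $\log d\ge1$. Let $\xi$ be the noise. For a unit vector $v$, let $p$ be uniform on $\pm Rv$ and let $y^\perp=y-\langle y,v\rangle v$. Consider
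\[
f(y)=h(\langle y,v\rangle)\,\varphi(\|y^\perp\|).
\]
Here $h$ and $\varphi$ are smooth and bounded by $1$ in absolute value, with
\[
h(s)=\operatorname{sign}(s)\text{ for }|s|\ge R/2,\quad|h'|\le4/R,\qquad
\varphi=1\text{ on }[0,\ell/2],\quad\varphi=0\text{ on }[\ell,\infty),\quad|\varphi'|\le4/\ell .
\]
If $\|\xi\|\le R/2$, then $f(X+\xi)=\operatorname{sign}\langle X,v\rangle$. This event has probability at least $1-4\delta^2/R^2$, so the standard deviation of $f(X+\xi)$ is at least $1-4\delta/R\ge\frac34$.

We have $\|\nabla f\|^2=h^2\varphi'^2+h'^2\varphi^2$. The first term has expectation at most $16\ell^{-2}\,\PP(\|\xi\|\ge\ell/2)\le64\delta^2/\ell^4$. The second vanishes unless $R/2<|\langle\xi,v\rangle|<3R/2$ and $\|\xi^\perp\|\le\ell$, in which case $\|\xi\|^2\le4\ell^2$.

Choose $v$ uniformly on the sphere and let $a=dR^2/8$. The spherical cap bound \cite[Lemma 2.2]{Ball} states that $\PP_v(|\langle z,v\rangle|>R/2)\le2e^{-a/\|z\|^2}$ for each $z$. The function $s\mapsto s^{-1}e^{-a/s}$ increases on $(0,a]$, and $4\ell^2=a/\log d\le a$. So the expectation of the second term, averaged over $v$, is at most
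\[
\frac{32}{R^2}\,\E\left[e^{-a/\|\xi\|^2}\mathbf 1\{\|\xi\|^2\le4\ell^2\}\right]
\le\frac{32}{R^2}\cdot\frac{\delta^2}{4\ell^2d}\le\frac{\delta^2}{\ell^4}.
\]
For some $v$ we therefore have $\cE_{pK}(f)\le65\delta^2/\ell^4$, and $c_P(K)\ge c\,\ell^4/\delta^2$.

(iv) Take $p$ uniform on $\pm Rv$ and $f(y)=h(\langle y,v\rangle)$. As in (ii), the standard deviation is at least $\frac34$. The Gaussian tail bound gives $\cE_{pK}(f)\le16R^{-2}e^{-dR^2/(8\delta^2)}$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:background}]
Among the points $x_1,\dots,x_J$ above, some $x_i$ satisfies $\nu(\psi_{x_i}>0)\le2^{-d}$. Let $p$ be uniform on $x_i$ and one other $x_j$. We have $\PP(\sigma\|Z\|>R/8)\le\min(\frac14,e^{-d/2})$. Under $\mu=(1-\beta)\ps+\beta\nu$, the function $\psi_{x_i}$ thus takes each of the values $0$ and $1$ with probability at least $\frac3{16}$, while $\cE_\mu(\psi_{x_i})\le256(e^{-d/2}+2^{-d})/R^2$.
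\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:accuracy}]
Use the notation of Lemma \ref{lem:two} and let $u=(\eps R)^{2/3}/64$. The required bound on $\cW_2$ is equivalent to $w(\rho')\ge u$. If $w(\rho)\ge u$, take $\rho'=\rho$. Otherwise take
\[
\rho'=\big(1+8u(f-\rho(f))\big)\rho .
\]
This is a probability density with Lipschitz score, and $\rho'/\rho\in[\frac34,\frac54]$. By Lemma \ref{lem:two},
\[
\rho\left(\|\nabla\log\rho'-\nabla\log\rho\|^2\right)\le(16u)^2\,\cE_\rho(f)\le2^{16}u^3/R^2\le\eps^2 .
\]
The same lemma gives
\[
2w(\rho')\ge\rho'(f)=\rho(f)+8u\Var_\rho(f)\ge-2u+4u=2u .\qedhere
\]
\end{proof}

\end{document}
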